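\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{When and how the norm of a port-Hamiltonian semigroup drops below one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semigroup $T$ of a boundary damped port-Hamiltonian (pH) system on an
interval has norm one during an initial period. We study the end $t_*$ of this
plateau for exponentially stable systems without interior damping which are
smoothly diagonalizable and whose distinct speeds meet only on null sets. If the
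boundary dissipation has rank $r$, then $mt_*$ is an integer combination of the
travel times for some $m\in\{1,\dots,r\}$, and this bound on $m$ is sharp. Unless
$t_*$ itself is such a combination, the norm is continuous at $t_*$ and obeys a
Diophantine estimate. For networks of homogeneous strings we show that
$1-\|T(t_*+s)\|^2$ can have the exact order $s^2$ and, with a gyroscopic
coupling, can be as flat as $\exp(-cs^{-1/2})$.
\end{abstract}

\section{Introduction}

Networks of strings, beams and transmission lines can be modeled as distributed
port-Hamiltonian (pH) systems \cite{JZ},
\begin{equation}\label{pH}
\partial_t x=(P_1\partial_\zeta+G_0)(Hx)\quad\text{on }[a,b],\qquad
\tilde W_B\begin{pmatrix}(Hx)(b)\\(Hx)(a)\end{pmatrix}=0.
\end{equation}
Our hypotheses on the coefficients are collected in Assumption~\ref{ass}.

Exponential stability of the associated semigroup $T$ was characterized in the
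frequency domain in \cite{TW}, and through the boundary energy over a finite
horizon by Gernandt and Roschkowski \cite{GR}. The latter also showed that
$\|T(t)\|=1$ for small $t$ if $G_0$ is skew-symmetric. This rules out the law
$1-\|T(t)\|^2\asymp t^{2k+1}$ known from hypocoercivity \cite{AAMN}. For an
exponentially stable system, however, the plateau has a finite length
\[
t_*=\sup\{t\ge0:\|T(t)\|=1\}.
\]
We ask which values $t_*$ can take, and whether the hypocoercive law is merely
postponed until $t_*$.

The closest earlier results concern minimal control times, since $t_*$ is the
minimal time of exact observability from the dampers. With controls on all
incoming waves at one end of the interval, the minimal time of exact
controllability is a travel time or a sum of two travel times, and it is attained
if there is no interior coupling, see \cite{CN,HO} and
\cite[Theorem~3.7, Corollary~4.2]{HOs}. For general boundary conditions without
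interior coupling, the sum of all travel times is an upper bound \cite{CFMS}.
For string networks there are bounds in terms of path lengths \cite{AZ}, whose
optimality is discussed in \cite[Section~7.1]{ADJL}. To our knowledge, neither
the arithmetic of the minimal time nor the behavior just after it has been
described for general boundary conditions. For exponentially stable systems
satisfying Assumption~\ref{ass}, with $r$ independent dampers, we show that
\begin{itemize}
\item[(i)] $mt_*$ lies in the group $\Gamma$ generated by the travel times for
some $m\in\{1,\dots,r\}$ (Theorem~\ref{thm:rational});
\item[(ii)] if $t_*\notin\Gamma$, then the norm is continuous at $t_*$, with a
modulus determined by the Diophantine properties of the travel times
(Theorem~\ref{thm:exit});
\item[(iii)] there are string networks with
$1-\|T(t_*+s)\|^2\asymp s^2$, and for each $r\ge2$ there is one for which $m=r$ is
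needed and the norm leaves the plateau more slowly than any power of $s$
(Theorems~\ref{thm:square} and~\ref{thm:flat}).
\end{itemize}

Section~\ref{sec:prelim} reduces \eqref{pH} to a network of delay lines.
Section~\ref{sec:methods} develops a localization method and a counting method,
which give (i) and (ii) in Section~\ref{sec:main}. Section~\ref{sec:strings}
contains the examples, and Section~\ref{sec:conclusion} concludes.

\section{Notations and preliminaries}\label{sec:prelim}

We use complex scalars and write $\|\cdot\|_e$ for the essential norm and
$t_+=\max\{t,0\}$. The letter $c$ denotes positive constants that may change from
line to line. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided
bounds up to such constants. The state space is
$\mathcal X=L^2([a,b],\C^n)$ with $\|x\|^2=\frac12\int_a^bx^*Hx\dd\zeta$.

\begin{assumption}\label{ass}
The real coefficient matrices in \eqref{pH} satisfy the following.
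\begin{itemize}
\item[\rm(a)] $P_1$ is symmetric and invertible, $G_0=-G_0^\top$, and $H$ is a
$C^1$ function with symmetric positive definite values.
\item[\rm(b)] $\tilde W_B\in\R^{n\times2n}$ has rank $n$, and \eqref{pH}
generates a contraction semigroup $T$ on $\mathcal X$.
\item[\rm(c)] There is a unitary matrix function $U$ of class $C^1$ with
$U^*H^{1/2}P_1H^{1/2}U=\Lambda=\diag(\lambda_j)$. Any two of the speeds
$\lambda_j$ are identical or agree only on a null set.
\end{itemize}
If $P_1$, $G_0$ and $H$ are block diagonal, {\rm(c)} is required only for each
block.
\end{assumption}

Condition (c) holds if $H$ is constant or the speeds are simple. In its block
form it holds for all string networks with $C^1$ coefficients. We define the
travel times $\tau_j=\int_a^b|\lambda_j|^{-1}\dd\zeta$ and
\[
L=\sum_{j=1}^n\tau_j,\qquad
\Gamma_N=\{k\cdot\tau:k\in\Z^n,\ |k_j|\le N\text{ for all }j\},\qquad
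\Gamma=\bigcup_{N\ge1}\Gamma_N.
\]

The function $\tilde x=U^*H^{1/2}x$ solves
$\partial_t\tilde x=\Lambda\partial_\zeta\tilde x+\frac12\Lambda'\tilde x+B\tilde x$
with a continuous skew-Hermitian matrix $B$. For each class $I$ of identical
speeds (within a block), we multiply the corresponding columns of $U$ by the
unitary fundamental matrix of $\lambda_IV'=-B_{II}V$. This makes $B_{II}=0$.
Hence, for all $i,j$, either $B_{ij}=0$ or $\lambda_i\ne\lambda_j$ almost
everywhere.

Let $\xi_j:[a,b]\to[0,\tau_j]$ be the bijection with $\xi_j'=1/\lambda_j$. The
substitution $\phi_j\circ\xi_j=|\lambda_j/2|^{1/2}\tilde x_j$ identifies
$\mathcal X$ unitarily with $\bigoplus_jL^2(0,\tau_j)$ and turns \eqref{pH} into
\[
\partial_t\phi=\partial_\xi\phi+\mathcal B\phi,\qquad
(\phi_j(\tau_j))_{j=1}^n=M\phi(0).
\]
Here $\mathcal B$ is the bounded skew-adjoint operator induced by $B$. The
boundary condition has this form, with $\|M\|\le1$, because it defines an
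$n$-dimensional space on which $\sum_j|\phi_j(\tau_j)|^2\le|\phi(0)|^2$. Let $r$
be the rank of $1-M^*M$, that is, the rank of the boundary dissipation, and write
$1-M^*M=C^*C$ with $C\in\C^{r\times n}$.

Let $T_0$ be the semigroup obtained by dropping $\mathcal B$. If $H$ is constant
and $G_0=0$, we take $U$ constant, and then $T=T_0$. We have
$(T_0(t)\phi)_j(\xi)=w_j(t+\xi)$, where
\begin{equation}\label{rec}
w_j=\phi_j\ \text{ on }[0,\tau_j),\qquad w_j(t+\tau_j)=(Mw(t))_j\ \text{ for }t\ge0.
\end{equation}
With the output $y=Cw$, the energy balance gives
\[
g(t):=1-\|T_0(t)\|^2=\inf_{\|\phi\|=1}\int_0^t|y(s)|^2\dd s.
\]
If all functions are extended by zero, iteration of \eqref{rec} yields
\begin{equation}\label{conv}
y(t)=\sum_{\gamma\in\Gamma,\ \gamma\ge0}K_\gamma\,\phi(t-\gamma),
\end{equation}
where each bounded interval contains only finitely many $\gamma$ with
$K_\gamma\ne0$.

The following is a variant of a theorem of Neves, Ribeiro and Lopes \cite{NRL}.
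We give a proof because our hypotheses differ from theirs.

\begin{proposition}\label{prop:compact}
Under Assumption~\ref{ass}, $T(t)-T_0(t)$ is compact for all $t\ge0$.
\end{proposition}

\begin{proof}
Let $S(t)=\int_0^tT_0(t-s)\mathcal BT_0(s)\dd s$. The adjoint semigroup
transports in the opposite direction, so
$(T_0(t-s)^*\psi)_i(\xi)=v_i(s+\xi)$ with $v_i\in L^2(0,t+\tau_i)$ depending
boundedly on $\psi$. Thus
\[
\langle S(t)\phi,\psi\rangle=\sum_{i,j}\int_a^b
\frac{B_{ij}}{|\lambda_i\lambda_j|^{1/2}}
\int_0^tw_j(s+\xi_j(\zeta))\,\overline{v_i(s+\xi_i(\zeta))}\dd s\dd\zeta.
\]
Consider a term with $B_{ij}\not\equiv0$. On a compact $\zeta$-interval where
$\lambda_i\ne\lambda_j$, the map
$(s,\zeta)\mapsto(s+\xi_j(\zeta),s+\xi_i(\zeta))$ is injective, with Jacobian
bounded away from zero. Such an interval therefore contributes a Hilbert--Schmidt
operator. Finitely many such intervals cover $[a,b]$ up to a set of measure
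$\eps$, which contributes an operator of norm $O(\eps)$. Hence $S(t)$ is compact.
By dominated convergence,
\[
T(t)-T_0(t)=S(t)+\int_0^tT(t-s)\mathcal BS(s)\dd s
\]
maps weakly null sequences to null sequences.
\end{proof}

\section{Two methods for pulse trains}\label{sec:methods}

A \emph{pulse train} is a tuple $\phi$ of finitely supported functions
$\phi_j:[0,\tau_j)\to\C$. Its output is defined pointwise by \eqref{rec}, and we
set
\[
|\phi|^2=\sum_{j,\xi}|\phi_j(\xi)|^2,\qquad E_t(\phi)=\sum_{0\le s<t}|y(s)|^2.
\]
The first method cuts a state into pulse trains of controlled complexity. It is
an adaptation of IMS localization \cite{Simon}.

\begin{proposition}\label{prop:local}
We have $\|T_0(t)\|_e=\|T_0(t)\|$ for all $t\ge0$. Moreover, for every $t_1>0$
there is $c>0$ such that, for all $N\ge1$,
\begin{equation}\label{modulus}
0\le g(t')-g(t)\le cN^{-2}\quad
\text{if }0\le t<t'\le t_1\text{ and }(t,t']\cap\Gamma_N=\emptyset.
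\end{equation}
In particular, $g$ is continuous at every point outside $\Gamma$.
\end{proposition}

\begin{proof}
Let $g_N(t)$ be the infimum of $E_t(\phi)/|\phi|^2$ over the nonzero pulse trains
supported in a translate of $\Gamma_N$. We first show that
\begin{equation}\label{sandwich}
g(t)\le1-\|T_0(t)\|_e^2\le g_N(t)\le g(t)+cN^{-2},\qquad t\le t_1.
\end{equation}
The first inequality is trivial. For the second, take a pulse train $\phi$, a
small $\eps>0$ and a unit vector $h\in L^2(0,\eps)$. By \eqref{conv}, the state
$\sum_\xi\phi(\xi)h(\cdot-\xi)$ has energy $|\phi|^2$ and loses $E_t(\phi)$ up to
time $t$. It remains to let $h$ run through an orthonormal sequence.

For the third inequality, let $\tilde\eta(k)$ be the multiple of
$\prod_j(N+1-|k_j|)_+$ with norm one in $\ell^2(\Z^n)$. Put
$\eta(\gamma)=(\sum_{k\cdot\tau=\gamma}\tilde\eta(k)^2)^{1/2}$ for $\gamma\in\R$.
This is a unit vector in $\ell^2$, supported in $\Gamma_N$. For fixed
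$\gamma\in\Gamma$ the triangle inequality gives
$\|\eta(\cdot+\gamma)-\eta\|_{\ell^2}=O(N^{-1})$, so that
\[
a_N(\gamma):=\langle\eta(\cdot+\gamma),\eta\rangle_{\ell^2}=1-O(N^{-2}).
\]
Given a state $\phi$, consider the pulse trains
$\phi^\sigma=\eta(\cdot-\sigma)\phi$, $\sigma\in\R$. Then
$\int_\R|\phi^\sigma|^2\dd\sigma=\|\phi\|^2$, and \eqref{conv} gives
\begin{align*}
\int_\R E_t(\phi^\sigma)\dd\sigma
&=\sum_{\gamma,\gamma'}a_N(\gamma-\gamma')\int_0^t
\langle K_\gamma\phi(s-\gamma),K_{\gamma'}\phi(s-\gamma')\rangle\dd s\\
&\le\int_0^t|y|^2\dd s+cN^{-2}\|\phi\|^2.
\end{align*}
This proves \eqref{sandwich}, and $N\to\infty$ gives the equality of the norms.

Now let $\phi\ne0$ be a pulse train supported in a translate of $\Gamma_N$, and
let $\sigma=\min\{\tau_j-\xi:\phi_j(\xi)\ne0\}>0$. If $y(s)\ne0$ and $s\le t_1$,
then $s+\sigma\in\Gamma_{2N+N_0}$ by \eqref{conv}, with $N_0$ independent of
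$\phi$ and $N$. Suppose that $(t,t']$ misses $\Gamma_{2N+N_0}$. Then every such
$s\ge t$ satisfies $s+\sigma>t'$. For small $\eps>0$, the translate
$\tilde\phi=\phi(\cdot-\sigma+\eps)$ is therefore a pulse train with
$E_{t'}(\tilde\phi)\le E_t(\phi)$. Hence $g_N(t')\le g_N(t)$. Together with
\eqref{sandwich}, this gives \eqref{modulus} after renaming $N$ and enlarging $c$.
\end{proof}

The second method counts the linear relations between output values. It carries
Forney's minimal indices \cite{Forney} over to real exponents. Minimal bases need
not be available here, and we replace them by dimensions averaged over
F{\o}lner sets, as in \cite{Elek}.

Let $\Gamma'=\Gamma$ if $\Gamma$ is dense in $\R$. Otherwise let $\Gamma'$ be any
finitely generated dense group containing $\Gamma$. The finite sums
$\sum_{\gamma\in\Gamma'}p_\gamma z^\gamma$ form a ring $\C[\Gamma']$ of Laurent
polynomials, which has unique factorization. Let $\F$ be its field of fractions
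and $R$ the subring of sums with exponents $\gamma\ge0$. The \emph{degree} of a
nonzero vector over $R$ is its largest exponent, and the corresponding
coefficient vector is its \emph{leading coefficient}. The \emph{indices}
$\kappa_1\le\dots\le\kappa_k$ of a submodule $\cM\subseteq R^l$ of rank $k$ are
\[
\kappa_j=\inf\{t:\cM\text{ contains $j$ elements of degree $\le t$ that are
independent over }\F\}.
\]

Fix a basis $\gamma_0,\dots,\gamma_e$ of $\Gamma'$ with $\gamma_0>0$, and put
\[
\Omega_N=\Big\{\sum_{i=0}^ek_i\gamma_i:k_i\in\Z,\ |k_1|,\dots,|k_e|\le N\Big\},
\qquad\nu_N=\frac{(2N+1)^e}{\gamma_0}.
\]
By Weyl's equidistribution theorem, $\#(\Omega_{N+N_0}\cap I)/\nu_N\to|I|$ for
every bounded interval $I$ and every $N_0\in\Z$. Translation by a fixed element
of $\Gamma'$ maps $\Omega_N$ into $\Omega_{N+N_0}$ for some $N_0$ independent of
$N$. We write $\cM(t,N)$ for the space of elements of $\cM$ with exponents in
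$\Omega_N\cap[0,t)$.

\begin{proposition}\label{prop:count}
Let $\cM\subseteq R^l$ be a submodule of rank $k\ge1$.
\begin{itemize}
\item[\rm(a)] For $t>0$ we have
$\dim_\C\cM(t,N)/\nu_N\to\sum_j(t-\kappa_j)_+$ as $N\to\infty$.
\item[\rm(b)] For $\eps>0$ there are $f_1,\dots,f_k\in\cM$ with
$\deg f_j<\kappa_j+\eps$ and linearly independent leading coefficients.
\item[\rm(c)] If $\cM=V\cap R^l$ for a subspace $V\subseteq\F^l$, then
$\kappa_1+\dots+\kappa_k\in\Gamma'$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $Y_\gamma\subseteq\C^l$ be the space of coefficients of $z^\gamma$ in the
elements of $\cM$ of degree at most $\gamma$. It increases with
$\gamma\in\Gamma'$. Put $\kappa_j'=\inf\{\gamma:\dim Y_\gamma\ge j\}$. Elements
with independent leading coefficients are independent over $\F$, so
$\dim Y_\gamma\le k$ and $\kappa_j'\ge\kappa_j$. Filtering by degree gives
$\dim\cM(t,N)\le\sum_{\gamma\in\Omega_N\cap[0,t)}\dim Y_\gamma$. Hence the upper
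limit in (a) is at most $\sum_j(t-\kappa_j')_+$.

Conversely, choose $f_1,\dots,f_k\in\cM$ independent over $\F$ with
$\deg f_j<\kappa_j+\eps$. For a suitable $N_0$, the elements
\begin{equation}\label{multiples}
z^\gamma f_j,\qquad\gamma\in\Omega_{N-N_0}\cap[0,t-\deg f_j),\quad 1\le j\le k,
\end{equation}
lie in $\cM(t,N)$ and are independent over $\C$. So the lower limit is at least
$\sum_j(t-\kappa_j-\eps)_+$. This proves (a) and $\kappa_j'=\kappa_j$, which
implies (b).

For (c), let $\pi=(\pi_I)$ be the vector of $k\times k$ minors of a basis of $V$.
We scale it so that its entries lie in $\C[\Gamma']$, have no common factor, and
the smallest exponent occurring in $\pi$ is $0$. Unique factorization and a
comparison of smallest exponents show that, for $q\in\F$ and any integer $i\ge0$,
\begin{equation}\label{gauss}
q\pi_I^i\in R\ \text{ for all $I$ with }\pi_I\ne0\quad\Longrightarrow\quad q\in R.
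\end{equation}
We claim that $\sum_j\kappa_j=\deg\pi$. Take $f_j$ as in (b). By \eqref{gauss},
$f_1\wedge\dots\wedge f_k=h\pi$ with $h\in R$. Since the leading coefficients are
independent,
\[
\sum_j\kappa_j\le\sum_j\deg f_j=\deg h+\deg\pi\le\sum_j\kappa_j+k\eps.
\]
It thus suffices to show that $\deg h=O(\eps)$.

Let $0\ne f\in\cM$, and fix large $t$ and $N_0$. The products $pf$, where $p$ has
exponents in $\Omega_{N-N_0}\cap[0,(k+1)\eps)$, form a subspace of $\cM(t,N)$ of
dimension $((k+1)\eps+o(1))\nu_N$. By (a), the span of \eqref{multiples} has
codimension at most $(k\eps+o(1))\nu_N$. The two spaces meet nontrivially for
large $N$. Hence
\begin{equation}\label{thin}
pf\in Rf_1+\dots+Rf_k\quad\text{for some }p\in R\setminus\{0\}
\text{ with }\deg p<(k+1)\eps.
\end{equation}
If $\pi_I\ne0$, take the basis of $V$ whose submatrix with columns in $I$ is
$\pi_I$ times the identity. By Cramer's rule its nonzero entries are, up to sign,
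entries of $\pi$. So it lies in $\cM$, and its wedge product is $\pi_I^{k-1}\pi$.
Applying \eqref{thin} to its $k$ vectors, we obtain $p_I\in R\setminus\{0\}$ with
$\deg p_I<k(k+1)\eps$ and $p_I\pi_I^{k-1}\in hR$. Now \eqref{gauss} shows that
$h^{-1}\prod_Ip_I\in R$. Therefore $\deg h\le\binom lk k(k+1)\eps$.
\end{proof}

\section{Applications to the end of the plateau}\label{sec:main}

We apply the counting method to the module of row vectors
\[
\cM_0=\{(q,p)\in R^r\times R^n:qC=p(Z-M)\},\qquad Z=\diag(z^{\tau_j}).
\]
Since $\det(Z-M)$ has the leading term $z^L$, the vector $q$ determines $p$, and
$\cM_0$ has rank $r$.

\begin{proposition}\label{prop:index}
Suppose that Assumption~\ref{ass} holds and $T$ is exponentially stable. Then
$r\ge1$ and $t_*=\sup\{t:g(t)=0\}$. The indices of $\cM_0$ satisfy
\[
\kappa_1+\dots+\kappa_r=L,\qquad\kappa_r=t_*.
\]
A nonzero pulse train with $E_t(\phi)=0$ exists if $t<t_*$ and does not exist if
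$t>t_*$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Let $t_e=\sup\{t:g(t)=0\}$. Propositions~\ref{prop:compact} and
\ref{prop:local} give $\|T(t)\|_e=\|T_0(t)\|$. Hence $t_e\le t_*<\infty$, and
$r\ge1$. We exclude $t_e<t_*$ by the compactness--uniqueness argument, cf.\
\cite{BLR,HO}. For $t\in(t_e,t_*)$ the space
$\mathcal N_t=\ker(1-T(t)^*T(t))$ would be nonzero and finite-dimensional. It
decreases with $t$, so it is constant on some interval $[t',t'']$ of positive
length. For $s\le t''-t'$, the operator $T(s)$ maps $\mathcal N_{t''}$
isometrically into $\mathcal N_{t'}=\mathcal N_{t''}$. This contradicts
stability.

\emph{Step 2.} For $t>0$ consider the equations
\begin{equation}\label{system}
w_j(s+\tau_j)=(Mw(s))_j,\qquad Cw(s)=0,\qquad s\in\Gamma'\cap[0,t),
\end{equation}
in the unknowns $w_j(s)$, $s\in\Gamma'\cap[0,t+\tau_j)$. Choose $N_0$ with
$\Omega_N\pm\tau_j\subseteq\Omega_{N+N_0}$ for all $N$ and $j$. Keep the
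equations with $s\in\Omega_N$ and the unknowns with $s\in\Omega_{N+N_0}$. Up to
$o(\nu_N)$, the resulting matrix has $(n+r)t\nu_N$ rows and $(nt+L)\nu_N$
columns. The linear dependences between its rows are precisely the elements of
$\cM_0(t,N)$. By Proposition~\ref{prop:count}(a), the dimension of its kernel,
divided by $\nu_N$, tends to
\[
\Delta(t)=L-\sum_{j=1}^r\min\{t,\kappa_j\}.
\]
In particular $\Delta(t)\ge0$. Requiring support in $\Omega_{N-N_0}$ imposes only
$o(\nu_N)$ conditions, and a kernel vector with such support solves all of
\eqref{system}. So if $\Delta(t)>0$, there is a nonzero pulse train with
$E_t(\phi)=0$. By \eqref{sandwich}, any such pulse train forces $g(t)=0$, so none
exists for $t>t_*$. Taking $t$ large gives $\sum_j\kappa_j=L$. Consequently
$\Delta(t)=\sum_j(\kappa_j-t)_+$ is positive for $t<\kappa_r$, and
$\kappa_r\le t_*$.

\emph{Step 3.} Let $t>\kappa_r$. The first components of $r$ independent elements
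of $\cM_0$ of degree at most $t$ form a matrix $Q$ with $\det Q\ne0$. Let
$z^\gamma$ act on functions on $\R$ by $y\mapsto y(\cdot+\gamma)$. For any state
$\phi$ we have $(Z-M)w=0$, and hence $Qy=0$, on $[0,\infty)$. On $(-\infty,0)$
the function $Qy$ involves only $y|_{[0,t]}$. Multiplication by the adjugate of
$Q$ gives
\[
\|(\det Q)y\|_{L^2(\R)}\lesssim\|y\|_{L^2(0,t)}.
\]
After division by its leading term, $\det Q$ is the identity plus a finite
combination of strict delays. The method of steps therefore yields
$\|y\|_{L^2(0,t_1)}\lesssim\|y\|_{L^2(0,t)}$ for every fixed $t_1$. Choosing
$t_1>t_*$ gives $g(t)>0$. Thus $t_*\le\kappa_r$.
\end{proof}

We can now answer the first question.

\begin{theorem}\label{thm:rational}
Consider an exponentially stable pH system \eqref{pH} that satisfies
Assumption~\ref{ass} and whose boundary dissipation has rank $r$. Then there is
$m\in\{1,\dots,r\}$ such that
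\[
m\,t_*\in\Z\tau_1+\dots+\Z\tau_n.
\]
\end{theorem}

\begin{proof}
If $\Gamma$ is discrete, then \eqref{modulus} shows that $g$ is constant between
consecutive points of $\Gamma$, and so $t_*\in\Gamma$. Otherwise
$\Gamma'=\Gamma$. Let $m$ be the number of indices of $\cM_0$ equal to
$\kappa_r=t_*$. If $m=r$, then $mt_*=L$. If $m<r$, let $V$ be the $\F$-span of
the elements of $\cM_0$ of degree less than $t_*$. By the definition of the
indices, $\dim V=r-m$. The module $V\cap R^{r+n}$ is contained in $\cM_0$ and
contains all elements of $\cM_0$ of degree less than $t_*$. Its indices are
therefore $\kappa_1,\dots,\kappa_{r-m}$. Proposition~\ref{prop:count}(c) now gives
$mt_*=L-(\kappa_1+\dots+\kappa_{r-m})\in\Gamma$.
\end{proof}

Theorem~\ref{thm:rational} bounds the distance from $t_*$ to the other points of
$\Gamma_N$ from below. This makes the localization estimate quantitative at
$t_*$. Put $\delta(N)=\min\{|\gamma|:0\ne\gamma\in\Gamma_N\}$.

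\begin{theorem}\label{thm:exit}
Under the hypotheses of Theorem~\ref{thm:rational}, the following hold.
\begin{itemize}
\item[\rm(a)] If $t_*\notin\Gamma$, then $g(t_*)=0$.
\item[\rm(b)] If $g(t_*)=0$, then $\|T(\cdot)\|$ is continuous at $t_*$, and
there is $c>0$ with
\[
1-\|T(t_*+s)\|^2\le cN^{-2}\qquad\text{for }N\ge1,\ 0\le s<\delta(N)/r.
\]
If, in addition, the travel times lie in a number field of degree $d\ge2$, then
$1-\|T(t_*+s)\|^2=O(s^{2/(d-1)})$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (a) holds because $g$ vanishes on $[0,t_*)$ and is continuous outside
$\Gamma$. For (b), choose $m\le r$ and $N_1$ with $mt_*\in\Gamma_{N_1}$. It
suffices to consider large $N$. Put $N'=\lfloor(N-N_1)/r\rfloor$. A point
$\gamma\in\Gamma_{N'}\cap(t_*,t_*+s]$ would give an element $m(\gamma-t_*)$ of
$\Gamma_N$ in $(0,\delta(N))$, which is impossible. Hence \eqref{modulus} yields
\[
1-\|T(t_*+s)\|^2\le g(t_*+s)\le cN^{-2}.
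\]
In a number field of degree $d$, the field norm of $\gamma\in\Gamma_N\setminus\{0\}$
is bounded away from zero and its conjugates are $O(N)$. So
$\delta(N)\ge cN^{1-d}$, which gives the last claim.
\end{proof}

If $H$ is constant and $G_0=0$, then $g=1-\|T(\cdot)\|^2$. In this case the
theorem is a dichotomy: either the norm jumps at $t_*$, and $t_*\in\Gamma$, or
the estimate in (b) holds.

\section{Application to vibrating string networks}\label{sec:strings}

We begin with the four strings of \cite[Section~5]{GR}, numbered here from $1$ to
$4$. String $1$ is fixed at one end and joined to string $2$ at the other. The
far end of string $2$ is joined to strings $3$ and $4$, which end in dampers. At
each junction the velocities agree and the forces balance. The densities $\rho_i$
and moduli $T_i$ are positive $C^1$ functions, and the system is exponentially
stable \cite{GR}. Let $\ell_i=\int_a^b\sqrt{\rho_i/T_i}\dd\zeta$ and
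$\ell=\ell_1+\ell_2$.

\begin{proposition}\label{prop:four}
If the impedances $\sqrt{\rho_iT_i}$ of strings $1$ and $2$ agree at their common
end, then
\[
t_*=\ell+\ell_3+\ell_4+\dist\bigl(\ell_4-\ell_3,\,(2\Z+1)\ell\bigr).
\]
\end{proposition}

\begin{proof}
Assume $\ell_3\le\ell_4$ and let $t\ge\ell_3+\ell_4$. We determine the pulse
trains of $T_0$ with $E_t(\phi)=0$. For $i=2,3,4$, let $p_i$ and $q_i$ be the
velocity waves arriving at and leaving the triple junction, and let $Z_i$ be the
impedances there. Then
\[
p_i+q_i=v,\qquad\sum_{i=2}^4Z_i(q_i-p_i)=0,\qquad p_2(s+2\ell)=-q_2(s).
\]
We have $E_t(\phi)=0$ if and only if, for $i=3,4$, the initial waves heading for
the dampers vanish and $q_i=0$ on $[0,t-\ell_i)$. In that case $p_i=0$ on
$[\ell_i,t+\ell_i)$, while $p_i|_{[0,\ell_i)}$ is a free initial value.

On $[\ell_3,t-\ell_3)$ this gives $v=0$, $q_2=-p_2$ and $Z_4q_4=-Z_4p_4=Z_2p_2$.
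Hence $p_2$ is $2\ell$-periodic on $[\ell_3,t-\ell_3+2\ell)$, and the remaining
conditions there say that it vanishes on
$[\ell_3,t-\ell_4)\cup[\ell_4,t-\ell_3)$. On $[0,\ell_3)$ we have $q_3=q_4=0$
and $2Z_2q_2=(Z_2+Z_3+Z_4)v$. So all waves on this interval are obtained
uniquely, backwards in time, from $q_2(s)=-p_2(s+2\ell)$.

A nonzero pulse train with $E_t(\phi)=0$ therefore exists exactly if two arcs of
length $t-\ell_3-\ell_4$, offset by $\ell_4-\ell_3$, fail to cover $\R/2\ell\Z$.
Proposition~\ref{prop:index} gives the formula.
\end{proof}

Thus the integer coefficients in Theorem~\ref{thm:rational} can be arbitrarily
large even on a fixed tree.

We turn to networks whose norm does not jump at $t_*$. Take $n\ge3$ homogeneous
strings on $[0,1]$ with unit impedance and round-trip times $\tau_j$. Their
velocities and forces satisfy
\begin{equation}\label{strings}
\begin{gathered}
\partial_tv_j=\tfrac2{\tau_j}\partial_\zeta F_j,\qquad
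\partial_tF_j=\tfrac2{\tau_j}\partial_\zeta v_j,\\
v(t,0)=0,\qquad F(t,1)=-Kv(t,1),\qquad K=K_0+\beta J.
\end{gathered}
\end{equation}
Here $K_0$ is the symmetric matrix with
$v^*K_0v=\sum_{j<n}|v_{j+1}-v_j|^2$, so neighboring strings are joined by dampers.
The term $Jv=(v_2,-v_1,0,\dots,0)$ is a gyroscopic coupling of strength
$\beta\in[0,1)$.

The waves $w=\frac12(v-F)(\cdot,1)$ satisfy \eqref{rec} with
$M=(K-1)(K+1)^{-1}$. Unfolding each string at its fixed end thus gives a
unitarily equivalent system \eqref{pH} on $[0,1]$ with
\[
P_1=1,\qquad G_0=0,\qquad H=\diag(1/\tau_j),\qquad\tilde W_B=(1,\,-M).
\]
We work with this system, whose travel times are the $\tau_j$. It has $T=T_0$ and
$r=n-1$. The kernel of $C$ is spanned by $e=(1+\beta,1-\beta,1,\dots,1)$, and
$(Me)_j=\chi_je_j$ with
\[
\chi=-\Bigl(\frac{1-\beta}{1+\beta},\frac{1+\beta}{1-\beta},1,\dots,1\Bigr).
\]
For $f\in L^2(0,t)$ define $D_jf=f(\cdot+\tau_j)-\chi_jf$ on $(0,t-\tau_j)$.

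\begin{proposition}\label{prop:scalar}
Uniformly for $t$ in bounded subsets of $[\max_j\tau_j,\infty)$,
\[
1-\|T(t)\|^2\asymp\mu(t):=\inf_{\|f\|_{L^2(0,t)}=1}\ \sum_j\|D_jf\|^2.
\]
\end{proposition}

\begin{proof}
Norms of $w$, $y$ and $f$ are taken on $(0,t)$. Given $\phi$, write
$w=fe+w^\perp$ with $w^\perp\perp e$. Then $\|w^\perp\|\asymp\|y\|$, so
\eqref{rec} gives $\|D_jf\|\lesssim\|y\|$. Also
$\|\phi\|\le\|w\|\lesssim\|f\|+\|y\|$. Since $\mu$ is bounded, $\mu\lesssim g$.

Conversely, given $f$, let $\phi_j=e_jf$ on $(0,\tau_j)$. Then $w-fe$ solves
\eqref{rec} with zero initial values and sources $-e_jD_jf$. Hence
$\|y\|\lesssim\|w-fe\|\lesssim\sum_j\|D_jf\|$ and
$\|f\|\lesssim\|\phi\|+\sum_j\|D_jf\|$. Since $g\le1$, we get $g\lesssim\mu$.
\end{proof}

The first example has an even exponent and shows that Theorem~\ref{thm:exit}(b)
is sharp for $d=2$. It rests on a non-invertible weighted rotation, a mechanism
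familiar from almost periodic factorization \cite{BKS}.

\begin{theorem}\label{thm:square}
Let $n=3$, $\beta=0$ and $\tau_3=\tau_1+\tau_2$, where $\tau_1/\tau_2$ is badly
approximable, for instance a quadratic irrational. Then \eqref{strings} is
exponentially stable, $t_*=\tau_3$, and
\[
1-\|T(t_*+s)\|^2\asymp s^2\qquad\text{as }s\downarrow0.
\]
\end{theorem}

\begin{proof}
Let $\Theta$ be the rotation of $[0,\tau_3)$ that adds $\tau_1$ on $[0,\tau_2)$
and subtracts $\tau_2$ elsewhere. Let $f\in L^2(0,\tau_3+s)$ with small $s>0$,
and put $h=f\circ\Theta+f$ on $[0,\tau_3)$. Since all $\chi_j=-1$, we have
$\|h\|\le\|D_1f\|+\|D_2f\|$ and
\[
2f=D_3f+D_1f-(D_2f)(\cdot+\tau_1),\qquad f(\cdot+\tau_3)=D_3f-f
\qquad\text{on }(0,s).
\]
The rotation number is badly approximable, so every orbit enters $(0,s)$ within
$N\le c/s$ steps. Following the orbit up to its entry gives
\[
|f|\le\sum_{i=0}^N\bigl(|h|+|f|\mathbf 1_{(0,s)}\bigr)\circ\Theta^i
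\qquad\text{on }[0,\tau_3).
\]
Thus $\|f\|\lesssim s^{-1}\sum_j\|D_jf\|$, that is,
$\mu(\tau_3+s)\gtrsim s^2$. In particular, $T$ is exponentially stable.

For $s=0$ we have $\sum_j\|D_jf\|^2=\|f\circ\Theta+f\|^2$. The eigenvalues of an
irrational rotation are dense in the unit circle, so $\mu(\tau_3)=0$. Hence
$t_*=\tau_3$ and $g(t_*)=0$. Since $\delta(N)\ge c/N$, the upper bound follows
from Theorem~\ref{thm:exit}(b).
\end{proof}

For the second example, let $\alpha\in(\frac12,1)$ be the positive root of
$X^n+\dots+X-1$. This polynomial is irreducible over the rationals \cite{Brauer}.
Let $\omega$ be the largest modulus of its roots and put
$\theta=\log\omega/\log(1/\alpha)$. The product of the roots has modulus one, so
$\omega>1$. For $n=3$ the other two roots are complex conjugates, which gives
$\omega^2\alpha=1$ and $\theta=\frac12$.

\begin{theorem}\label{thm:flat}
Let $n\ge3$, $\beta=\frac13$ and $\tau_j=\alpha+\dots+\alpha^j$. Then
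\eqref{strings} is exponentially stable and $t_*=L/r$ with $r=n-1$. We have
$mt_*\notin\Gamma$ for $1\le m<r$, and there are $c_1,c_2>0$ such that
\[
\exp(-c_1s^{-\theta})\le1-\|T(t_*+s)\|^2\le\exp(-c_2s^{-\theta})
\]
for all sufficiently small $s>0$.
\end{theorem}

The proof repeatedly subtracts the shortest delay from the others. This is the
fully subtractive algorithm, which determines thresholds in circle percolation
\cite{MN} and the connecting thickness of discrete planes, see \cite{BJJP} and
the references there. We add to it a two-sided control of the amplitudes.

\begin{proof}
\emph{Step 1: renormalization.} Let
$S\varphi=(\varphi_2-\varphi_1,\dots,\varphi_n-\varphi_1,\varphi_1)$. Since
$\tau_n=1$, we have $S\tau=\alpha\tau$. Summing the entries shows that
$t^\circ:=L/r$ equals $\alpha/(1-\alpha)$. From $\alpha>\frac12$ and
$\alpha+\alpha^2<1$ we obtain $1<t^\circ<\tau_1+\tau_2$.

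Fix $s>0$ and put $t_k=\alpha^kt^\circ+s$, so that
$t_{k+1}=t_k-\alpha^{k+1}>\alpha^{k+1}$. Starting from $\chi^{(0)}=\chi$, define
$\chi^{(k+1)}_j=\chi^{(k)}_{j+1}/\chi^{(k)}_1$ for $j<n$ and
$\chi^{(k+1)}_n=\chi^{(k)}_1$. Let
\[
D^{(k)}_jf=f(\cdot+\alpha^k\tau_j)-\chi^{(k)}_jf
\qquad\text{on }(0,t_k-\alpha^k\tau_j).
\]
Then $D^{(k+1)}_nf$ is a restriction of $D^{(k)}_1f$. For $j<n$, the functions
$D^{(k)}_{j+1}f$ and $D^{(k+1)}_jf$ have the same domain, and
\begin{equation}\label{slide}
D^{(k)}_{j+1}f=(D^{(k)}_1f)(\cdot+\alpha^{k+1}\tau_j)+\chi^{(k)}_1D^{(k+1)}_jf.
\end{equation}

\emph{Step 2: the multipliers.} We have
$\log_2|\chi^{(k)}_j|=\varphi^{(k)}_j$, where
$\varphi^{(k)}=S^k(-1,1,0,\dots,0)$. The integer matrix $S$ has the eigenvalue
$\alpha$, so its characteristic polynomial is $X^n+\dots+X-1$. By irreducibility,
its eigenvalues are simple and every nonzero rational vector is cyclic. Hence
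$|\varphi^{(k)}|\asymp\omega^k$.

The positive vector $(\alpha^{n-j})_j$ is a left eigenvector of $S$ for $\alpha$,
so $\sum_j\alpha^{n-j}\varphi^{(k)}_j\to0$. For large $k$, the vector
$\varphi^{(k)}$ therefore has an entry $\ge c\omega^k$ and an entry
$\le-c\omega^k$. Put $u_k=\varphi^{(k)}_1$. Since
$\varphi^{(k)}_j=u_k+\dots+u_{k+j-1}$, we also get
\begin{equation}\label{large}
\max\{u_k,\dots,u_{k+n-1}\}\ge c\omega^k\qquad\text{for large }k.
\end{equation}

\emph{Step 3: the lower bound.} For $f\in L^2(0,t_0)$ let
$b_k=\|f\|_{L^2(0,t_k)}$ and $d_k=\max_j\|D^{(k)}_jf\|$. By \eqref{slide} and the
definition of $D^{(k)}_1$,
\begin{equation}\label{iterate}
d_{k+1}\le2^{1+|u_k|}d_k,\qquad b_k\le2^{1+|u_k|}b_{k+1}+d_k.
\end{equation}
Let $k$ be minimal with $2\alpha^k\le s$, so that $\omega^k\asymp s^{-\theta}$.
For small $s$, Step~2 provides $i,j$ with $|\chi^{(k)}_i|\le\frac12$ and
$|\chi^{(k)}_j|\ge2$. Put $p=\alpha^k\tau_i$ and $q=\alpha^k\tau_j$. Then
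$p+q\le t_k$ and
\begin{align*}
|f(\xi)|&\le\tfrac12|f(\xi+q)|+|D^{(k)}_jf(\xi)|,&&0<\xi<p,\\
|f(\xi)|&\le\tfrac12|f(\xi-p)|+|D^{(k)}_if(\xi-p)|,&&p<\xi<t_k.
\end{align*}
On $(0,p+q)$ the two shifts together form a rotation, whence
$\|f\|_{L^2(0,p+q)}\le4d_k$. The second line then gives
$b_k\le4d_k+\frac12b_k+d_k$, so $b_k\le10d_k$. By \eqref{iterate},
\[
b_0\le(10+k)\Bigl(\prod_{l<k}4^{1+|u_l|}\Bigr)d_0\le\exp(c\omega^k)\,d_0.
\]
Thus $\mu(t^\circ+s)\ge\exp(-cs^{-\theta})$. In particular, $T$ is exponentially
stable and $t_*\le t^\circ$. Proposition~\ref{prop:index} gives $t_*\ge L/r$, so
$t_*=L/r$. The $\tau_j$ are rationally independent, and hence $mt_*\in\Gamma$
only if $r$ divides $m$.

\emph{Step 4: the upper bound.} Let $k\ge1$ satisfy
$s<\alpha^k(\tau_1+\tau_2-t^\circ)$. Then the interval
$I=(t_k-\alpha^k\tau_2,\alpha^{k+1})$ is nonempty. Put $f=\mathbf 1_I$ on
$(0,t_k)$. For $i=k-1,\dots,0$, extend $f$ to $(t_{i+1},t_i)$ by
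$f(\xi)=\chi^{(i)}_1f(\xi-\alpha^{i+1})$. We claim that, for $0\le i\le k$,
\begin{equation}\label{defect}
D^{(i)}_jf=
\begin{cases}
-\chi^{(i)}_j\mathbf 1_I&\text{if }j\equiv1+k-i\pmod n,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
For $i=k$ this holds because all shifts $\alpha^k\tau_j$ are at least
$\alpha^{k+1}$, and the domain of $D^{(k)}_jf$ misses $I$ for $j\ge2$. Suppose it
holds for $i+1\le k$. By construction, $D^{(i)}_1f$ is the extension of
$D^{(i+1)}_nf$ by zero, so it vanishes outside $I$. As
$\alpha^{i+1}\tau_j\ge\alpha^{k+1}$, the first term on the right of \eqref{slide}
vanishes at level $i$. This proves \eqref{defect} for $i$.

For $i=0$, \eqref{defect} gives $\sum_j\|D_jf\|^2\le4|I|$. For $i=k-1$ it gives
$D^{(k-1)}_1f=0$, so $|f|=2^{u_{k-1}}$ on $I+\alpha^k$. Hence
\[
\mu(t_*+s)\le4^{1-u_{k-1}}.
\]
By \eqref{large}, for small $s$ one of the $n$ largest admissible values of $k$
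satisfies $u_{k-1}\ge cs^{-\theta}$. Proposition~\ref{prop:scalar} completes the
proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, the norm plateau of an exponentially stable pH system
ends at a rational combination of the travel times, with a denominator bounded by
the number of independent dampers. The hypocoercive law need not reappear at that
time, since both an even exponent and an infinitely flat departure occur. As
$1/g(t)$ is the best observability constant of $T_0$ on $[0,t]$, this constant
can blow up like $\exp(c(t-t_*)^{-1/2})$ for three transport equations with
constant speeds and no interior coupling. We have not classified all possible
rates. In particular, we do not know whether the exponent $2/(d-1)$ in
Theorem~\ref{thm:exit} is sharp for $d\ge3$. Systems with interior damping are
not covered.

\begin{thebibliography}{99}
\bibitem{AAMN} F. Achleitner, A. Arnold, V. Mehrmann, E. A. Nigsch,
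Hypocoercivity in Hilbert spaces, arXiv:2307.08280.
\bibitem{ADJL} K. Ammari, A. Duca, R. Joly, K. Le Balc'h, The graph geometric
control condition, arXiv:2503.18864.
\bibitem{AZ} S. Avdonin, Y. Zhao, Exact controllability of the 1-D wave equation
on finite metric tree graphs, Appl. Math. Optim. 83 (2021).
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the
observation, control, and stabilization of waves from the boundary, SIAM J.
Control Optim. 30 (1992).
\bibitem{BJJP} V. Berth\'e, D. Jamet, T. Jolivet, X. Proven\c{c}al, Critical
connectedness of thin arithmetical discrete planes, arXiv:1312.7820.
\bibitem{BKS} A. B\"ottcher, Yu. I. Karlovich, I. M. Spitkovsky,
\emph{Convolution Operators and Factorization of Almost Periodic Matrix
Functions}, Birkh\"auser, 2002.
\bibitem{Brauer} A. Brauer, On algebraic equations with all but one root in the
interior of the unit circle, Math. Nachr. 4 (1951).
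\bibitem{CFMS} Y. Chitour, S. Fueyo, G. Mazanti, M. Sigalotti, Approximate and
exact controllability criteria for linear one-dimensional hyperbolic systems,
arXiv:2310.04088.
\bibitem{CN} J.-M. Coron, H.-M. Nguyen, Optimal time for the controllability of
linear hyperbolic systems in one dimensional space, arXiv:1805.01144.
\bibitem{Elek} G. Elek, The rank of finitely generated modules over group
algebras, Proc. Amer. Math. Soc. 131 (2003).
\bibitem{Forney} G. D. Forney, Minimal bases of rational vector spaces, with
applications to multivariable linear systems, SIAM J. Control 13 (1975).
\bibitem{GR} H. Gernandt, M. Roschkowski, Two energy methods for distributed
port-Hamiltonian systems and their application to stability analysis,
arXiv:2511.23336.
\bibitem{HO} L. Hu, G. Olive, Minimal time for the exact controllability of
one-dimensional first-order linear hyperbolic systems by one-sided boundary
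controls, arXiv:1901.06005.
\bibitem{HOs} L. Hu, G. Olive, Control of 1D first-order linear hyperbolic
systems: a brief survey, arXiv:2610.00139.
\bibitem{JZ} B. Jacob, H. Zwart, \emph{Linear Port-Hamiltonian Systems on
Infinite-dimensional Spaces}, Birkh\"auser, 2012.
\bibitem{MN} R. Meester, T. Nowicki, Infinite clusters and critical values in
two-dimensional circle percolation, Israel J. Math. 68 (1989).
\bibitem{NRL} A. F. Neves, H. de Souza Ribeiro, O. Lopes, On the spectrum of
evolution operators generated by hyperbolic systems, J. Funct. Anal. 67 (1986).
\bibitem{Simon} B. Simon, Semiclassical analysis of low lying eigenvalues I,
Ann. Inst. H. Poincar\'e Sect. A 38 (1983).
\bibitem{TW} S. Trostorff, M. Waurick, Characterisation for exponential stability
of port-Hamiltonian systems, arXiv:2201.10367.
\end{thebibliography}

\end{document}
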